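# The Price of Consistency for Bounded Learners: Memory, Forgetting and Review

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Juba and Williams showed that a broadcast of random examples teaches every *consistent* learner of bounded state with few mistakes. Most learning algorithms are not consistent: they forget examples that they have already seen. We determine what it costs to repair this, and what can be guaranteed without a repair. Throughout, $T$ noiselessly labeled examples arrive in random order, and a non-interactive teacher may add $R$ repetitions on a schedule fixed in advance. We prove the following.

• Suppose an algorithm has error at most $\varepsilon(t)$ after $t$ examples, where $\varepsilon(t)$ is nonincreasing and $t\varepsilon(t)$ is nondecreasing. It can be converted into a randomized, improper learner that forgets at most $\varphi$ examples in expectation over the whole broadcast. Up to polylogarithmic factors, the new learner needs the original memory, room for one instance, and
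$$W=T\cdot\varepsilon\big(\max\{u^*,\ \varphi/\varepsilon(T),\ R\}\big)$$
further bits, where $u^*=T\varepsilon(u^*)$. One geometric review schedule serves all algorithms and concepts.

• For every such curve there is a learning problem on which $\Omega(W)$ bits are necessary under every fixed schedule, provided the maximum above is at most a small constant times $T$. For error $t^{-\alpha}$ with $0<\alpha<1$, no reviews and constant $\varphi$, the optimal exponent of the price is $\min\{1/(1+\alpha),\,1-\alpha^2\}$.

• For deterministic $s$-bit learners with no consistency at all, $T$ independent examples cause at most one more expected mistake than the worst sequence on $O(\sqrt{(s+\log T)T})$ distinct instances. This support size is tight up to the logarithmic term. So a fixed learner that fits every $m$ examples with $O(m^{\gamma})$ mistakes, for some $\gamma<2$, must generalize at a rate governed by $s$. The guarantee fails at $\gamma=2$.

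## 1. INTRODUCTION

In 1885, Hermann Ebbinghaus [7] reported on a long series of experiments in which he memorized lists of nonsense syllables. He measured how quickly they faded, and found that repetitions help more when they are spread out in time. Teachers have relied on review ever since. But why should a well-designed learner forget anything? If limited memory is the only reason, how much review does a given amount of memory call for?

These questions have a natural home in the model of Juba and Williams [12]. A teacher broadcasts labeled examples to an audience that it cannot observe. Their main theorem says that uniformly random examples teach an $n$-bit concept, with $O(sn)$ mistakes, to every consistent learner with $s$ bits of state. A learner is consistent if it never mislabels an example that it has been shown. They point out that many algorithms lack this property, and ask whether a wider class of learners can be handled.

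We approach their question from two sides. First, we start with an arbitrary algorithm and make it consistent on the broadcast. Three resources can pay for this: extra memory, an allowance of forgotten examples, and the teacher's time. We find the exchange rates among them, in terms of the algorithm's learning curve alone. Second, we leave the algorithm as it is, and find how well random examples teach it.

### 1.1 Our Results

Precise definitions are in Section 2. A *random stream* consists of $T$ examples that are i.i.d., or are a random ordering of an arbitrary data set. A *review* is a repetition of an earlier example. An example is *forgotten* if the learner's hypothesis mislabels it at any time after its first showing. When at most $\varphi<1$ examples are forgotten in expectation, the learner stays consistent throughout with probability at least $1-\varphi$.

Fix a learning curve $\varepsilon$, a length $T\ge2$, a review budget $0\le R\le T$, and an allowance $0<\varphi\le T\varepsilon(T)$. Let $u^*$ solve $u^*=T\varepsilon(u^*)$, and set
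$$u=\max\Big\{u^*,\ \frac{\varphi}{\varepsilon(T)},\ R\Big\},\qquad W=T\varepsilon(u),\qquad \ell=\log\frac{2T}{\min\{\varphi,1\}}.\tag{1}$$

**Theorem 1.1. (Any learner can be kept from forgetting.)** *Suppose an $s_0$-bit algorithm has curve $\varepsilon$ on a random stream of $n$-bit instances. Then there is a randomized learner with $O(\ell^6W+\ell^2s_0+n)$ bits of state that, on the geometric schedule with budget $R$, forgets at most $\varphi$ examples and makes $O(\ell^5W)$ mistakes, both in expectation. It uses the algorithm as a black box, with overhead $\mathrm{poly}(n,\ell,W)$ per example.*

The quantity $u$ counts the early examples that can be dealt with directly. The learner can store them, the teacher can repeat them, or they can be so few that a good hypothesis is unlikely to miss any. The price $W$ is the number of errors that a hypothesis trained on only $u$ examples makes on the whole stream. Our second theorem shows that nothing better is possible in general.

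**Theorem 1.2. (The price is optimal for every curve.)** *There is an absolute constant $c>0$ with the following property. Whenever $u\le cT$, there are a concept class and a distribution on $O(\log T)$-bit instances such that, for i.i.d. streams:*

*(a) An algorithm with $O(u\varepsilon(u)\log T)$ bits has curve $\varepsilon$ on every concept.*

*(b) On any schedule with at most $R$ reviews, a learner that forgets at most $\varphi$ examples in expectation on every concept needs at least $cW$ bits. For $\varphi<1/32$, this holds even if we only require that the probability of forgetting anything be at most $\varphi$.*

*(c) On any such schedule, if a learner has at most $u$ bits and forgets at most $\varphi$ examples in expectation on every concept, then its final hypothesis has expected error at least $c\,\varepsilon(u)$ on some concept.*

Part (c) says that consistency costs accuracy as well as space. After $T$ examples, such a learner is only about as accurate as the curve promises after $u$. We record three cases of these theorems.

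**Corollary 1.3. (Power laws, VC classes and exact identification.)**

*(a) Let $\varepsilon(t)=t^{-\alpha}$ for $t\ge1$, where $0<\alpha<1$. For $R=0$ and constant $\varphi$, the worst-case price is*
$$T^{\min\{1/(1+\alpha),\ 1-\alpha^2\}}$$
*up to polylogarithmic factors. The two regimes meet at $\alpha=(\sqrt5-1)/2$.*

*(b) Let $\varphi\le d\le T$ and $W_d=\min\{\sqrt{dT},\,d^2/\varphi,\,dT/R\}$. For every class of VC dimension $d$, $(W_d+dn)\cdot\mathrm{poly}(\ell)$ bits suffice. If $W_d\ge d/c$, then $\Omega(W_d)$ bits are necessary for some class of halfspaces in $\mathbb R^{5d}$ of VC dimension at most $2d$.*

*(c) Let $0<\beta\le1$. Broadcast $\{0,1\}^n$ in random order, on the geometric schedule with budget $\beta2^n$. Every class that is PAC-learnable in time $\mathrm{poly}(n)$ at constant accuracy and confidence has a learner whose state, time per example and expected mistakes are $\mathrm{poly}(n,1/\beta)$. With probability at least $1-2^{-n}$, it forgets nothing and ends with the target concept exactly.*

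What if the learner is not ours to modify? We must assume that it is capable of something. The least we can ask is that it fit small data sets. For a deterministic learner and a concept, let $M(m)$ be the largest number of mistakes on any sequence of examples, of any length, that involves at most $m$ distinct instances.

Consistent learners have $M(m)\le m$, but this inequality does not rescue the theorem of [12]. Consider a learner for the all-zeroes concept that predicts 1 on a single point, and moves that point to the next string whenever it is corrected. It has $n+1$ bits of state and $M(m)\le m$. Yet it makes $2^n$ mistakes before identifying the concept, whatever the teacher does. Still, a bound on the state forces a weaker form of generalization.

**Theorem 1.4. (Random examples are no worse than a small data set.)** *For every deterministic $s$-bit learner, concept and distribution, the expected number of mistakes on $T$ i.i.d. examples is at most*
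$$M\Big(8\sqrt{(s+\lceil\log T\rceil)\,T}\Big)+1 .$$

**Theorem 1.5. (The square root is necessary.)** *Let $M_0:\mathbb N\to\mathbb N$ be nondecreasing, and let $s$ be even with $2\le s\le T/4$. Some deterministic learner with $s+O(\log T)$ bits has $M\le M_0$ on the all-zeroes concept, and makes at least $\frac12\min\{T/2,\ M_0(\sqrt{sT}/8)\}$ expected mistakes on $T$ i.i.d. examples from some distribution.*

Thus $M(m)=O(m^\gamma)$ with $\gamma<2$ gives $O(((s+\log T)T)^{\gamma/2})$ mistakes, however large the domain is. At $\gamma=2$, a learner with $O(\log T)$ bits can err on a constant fraction of the stream.

### 1.2 Existing models of forgetting and review

The closest lower bound is due to Chen, Papadimitriou and Peng [5]. They show that learning $k$ tasks presented in adversarial order takes memory linear in $k$, even for improper learners, and that logarithmically many passes remove this cost. Our hard class is their low-dimensional class, with the labels exchanged and several exceptions allowed per block. We also use their observation that the final hypothesis must itself fit in memory. In our setting no adversary chooses the order, so we must find the hard configuration inside an i.i.d. stream and calculate how often it occurs.

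Knoblauch, Husain and Diethe [13] argue that optimal continual learning requires perfect memory. Evron et al. [8] bound the average loss on past tasks in linear regression, under cyclic and random orderings. We count individual forgotten examples, as the experiments of Toneva et al. [18] do. The streaming lower bounds of Dagan, Kur and Shamir [6] and of Brown, Bun and Smith [3] concern the memory needed to learn at all. In Theorem 1.2, learning is cheap and remembering is expensive.

Review schedules were studied by Novikoff, Kleinberg and Strogatz [16] and by Hunziker et al. [11]. Those works postulate spacing constraints or a law by which the student forgets. We assume only a bound on the state.

### 1.3 Compression and other sources of our methods

Describing a sample by a hypothesis and a list of exceptions is a standard idea in sample compression [14]. The difficulty in a stream is that the exceptions to tomorrow's hypothesis may have been discarded yesterday. Section 3 addresses this by delaying each change of prediction. That random order can save memory goes back at least to Munro and Paterson [15].

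Space-efficient PAC learning is due to Schapire [17] and Freund [9], and the appendix is Freund's algorithm adapted to our streams. Lemma 4.1 is the usual argument that a short message says little about a typical coordinate, in the form used for generalization bounds [4]. Theorem 1.4 can be viewed as an average-case relative of the deterministic lower bound for counting distinct elements [1].

## 2. PRELIMINARIES AND DEFINITIONS

Logarithms are to base 2. Non-integer arguments of $M$ and $M_0$ are rounded down. An *example* of a concept $h:\{0,1\}^n\to\{0,1\}$ is a pair $(x,h(x))$.

**Definition 2.1 (Learners).** An *$s$-bit learner* has at most $2^s$ states. Each state determines a hypothesis, which need not belong to the concept class. In each round the learner predicts the label of an instance using its hypothesis, sees the label, and updates its state, possibly at random. It may know the parameters in (1). In Theorem 1.2 it may also use the round number and a read-only random string for free.

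**Definition 2.2 (Streams and schedules).** A *random stream* $z_1,\dots,z_T$ is either i.i.d. or a uniformly random ordering of a fixed multiset of examples. A *schedule with at most $R$ reviews* is a list of at most $T+R$ indices whose first occurrences are $1,\dots,T$, in that order. The teacher broadcasts the corresponding examples. The schedule is known to the learner and does not depend on the stream or the concept. Index $t$ is *forgotten* if some hypothesis held after the first showing of $z_t$ mislabels $z_t$.

Let $L=\lfloor\log T\rfloor$. For $0\le e\le L$, *epoch $e$* consists of the indices $t\le T$ with $2^e\le t<2^{e+1}$.

**Definition 2.3 (Geometric schedule).** For each $1\le j\le L$, immediately before epoch $j$, review the first $\lfloor R2^j/(2T)\rfloor$ examples.

These examples have already been shown, and the total number of reviews is at most $R$.

**Definition 2.4 (Curves).** A *curve* is a nonincreasing function $\varepsilon:(0,\infty)\to(0,1]$ such that $t\varepsilon(t)$ is nondecreasing and $\varepsilon(t)=1$ for $t\le1$. An algorithm *has curve $\varepsilon$* on a stream if the following holds, even after conditioning on the examples at any set of indices. When told $t$ and run on $t$ other indices, it mislabels the example at one further index with probability at most $\varepsilon(t)$.

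For i.i.d. streams the conditioning has no effect, and this is the usual bound on expected error. Every curve is continuous and satisfies
$$\varepsilon(t/k)\le k\,\varepsilon(t)\qquad\text{for }k\ge1.\tag{2}$$
Hence $u^*$ exists and is unique, and $1\le T\varepsilon(T)\le W\le u\le T$.

We use one form of the Chernoff bound. If $Y$ is binomial or hypergeometric with mean at most $\mu$, then $\Pr[Y\ge6\mu]\le2^{-6\mu}$. The hypergeometric case follows from [10].

## 3. KEEPING A LEARNER FROM FORGETTING

We train a new hypothesis in each epoch. An example faces three kinds of hypotheses. Those that exist when it arrives can be checked against it. Those trained much later endanger only a short prefix of the stream. Those in between can be neither checked nor trusted, so we need a prediction rule that they cannot upset.

### 3.1 A rule that changes its mind slowly

Fix an integer $a\ge1$ and hypotheses $g_j$ indexed by the integers.

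**Definition 3.1 (Delayed prediction).** An instance $x$ is *stable at $j$* if $g_{j-a}(x)=\dots=g_j(x)$. Set $f_i(x)=g_j(x)$, where $j$ is the largest index in $[i-a,i]$ at which $x$ is stable. If there is no such index, take $j=i$.

**Lemma 3.1.** *Let $e\le i$. Suppose $g_j(x)=y$ for all $j$ with $e-a\le j\le e$, and for all $j$ with $e+a<j\le i$. Then $f_i(x)=y$.*

*Proof.* Let $j$ be the index used for $f_i(x)$. If $e\ge i-a$, then $e$ is a stable index in $[i-a,i]$, so $j\ge e$. Otherwise $j\ge i-a>e$.

If $j>e+a$, we are done by assumption. So suppose $e\le j\le e+a$. The fallback choice $j=i$ is made only when $e<i-a$, which would give $j>e+a$. Hence $x$ is stable at $j$. The interval $[j-a,j]$ contains $e$, so $g_j(x)=g_e(x)=y$. □

### 3.2 The hypotheses

Let $q=\lceil C\ell\rceil$ for a sufficiently large constant $C$. For $1\le j\le L$, take $q$ consecutive parts of epoch $j-1$, each of length $t_j=\lfloor2^{j-1}/q\rfloor$. Run the given algorithm afresh on each part, and let $g_j$ be the majority vote of the results. If $t_j=0$ or $j\le0$, let $g_j$ be identically zero. Define
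$$\eta_j=2^{13}q\,\varepsilon(2^j).$$

Condition on epoch $j-1$ and the coins used to train $g_j$. Call $g_j$ *accurate* if it then mislabels the example at a given index outside that epoch with probability at most $\eta_j$. When $t_j=0$ or $j\le0$ we have $\eta_j\ge1$, so accuracy is automatic.

**Lemma 3.2.** *Each $g_j$ is accurate with probability at least $1-2^{-q}$.*

*Proof.* Assume $t_j\ge1$. Let $e_k$ be the probability that the $k$th run errs at an unused index, conditioned on the first $k$ parts and their coins. Call the run *bad* if $e_k>256\,\varepsilon(t_j)$. By Definition 2.4 and Markov's inequality, each run is bad with probability at most $1/256$ given the earlier runs. So the probability that at least $q/4$ runs are bad is at most $2^q\,256^{-q/4}=2^{-q}$.

Now condition on the rest of the epoch. For an i.i.d. stream, this leaves each $e_k$ unchanged. For a random ordering it at most doubles $e_k$, because at least $T/2$ examples lie outside the epoch.

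If the majority errs, at least $q/2$ runs err. When fewer than $q/4$ runs are bad, more than $q/4$ of the erring runs are not bad. By Markov's inequality, this has probability at most
$$\frac{q\cdot512\,\varepsilon(t_j)}{q/4}=2^{11}\varepsilon(t_j).$$
Since $t_j\ge2^j/(4q)$, inequality (2) bounds this by $\eta_j$. □

### 3.3 The learner

**Reminder of Theorem 1.1.** *An $s_0$-bit algorithm with curve $\varepsilon$ yields a learner with $O(\ell^6W+\ell^2s_0+n)$ bits that, on the geometric schedule, forgets at most $\varphi$ examples and makes $O(\ell^5W)$ mistakes in expectation.*

*Proof.* Put $\kappa=2^{14}qL$, and let $a$ be the least integer with $2^a\ge\kappa T/u$. Then $1\le a=O(\ell)$ and
$$\frac{u}{2\kappa}<\frac{T}{2^a}\le\frac u\kappa.\tag{3}$$

The learner keeps the hypotheses $g_j$ and a table of examples. In epoch $i$ it answers from the table when it can, and uses $f_i$ otherwise. It switches from $f_{j-1}$ to $f_j$ when the review preceding epoch $j$ ends. The table receives:

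1. the first $\lfloor W\rfloor$ examples;
2. each new example of epoch $e$ that is mislabeled by one of $g_{e-a},\dots,g_e$;
3. during the review before epoch $j$, each reviewed example of index less than $2^{j-a}$ that $g_j$ mislabels.

Nothing is ever removed. We first analyze an unbounded table.

*Forgetting.* Suppose that index $t$ of epoch $e$ is mislabeled while $f_i$ is in force. Then $z_t$ is not in the table, so rule 2 did not apply to it. By Lemma 3.1, some $g_j$ with $e+a<j\le i$ mislabels $z_t$. By (3),
$$t<2^{e+1}\le2^{j-a}\le\frac{2^j}{T}\cdot\frac u\kappa.\tag{4}$$
There are three cases, according to which term attains the maximum in (1).

- If $u=u^*$, then $W=u>t$. Rule 1 stored $z_t$, a contradiction.
- If $u=R$, then $t<R2^j/(2T)$. So $z_t$ was reviewed before epoch $j$ and rule 3 stored it, again a contradiction.
- If $u=\varphi/\varepsilon(T)$, we count the pairs $(t,j)$ such that $t<2^{j-a}$ and $g_j$ is accurate but mislabels $z_t$. Such a $t$ lies outside epoch $j-1$. Since $2^j\varepsilon(2^j)\le T\varepsilon(T)$, the expected number of pairs is at most
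$$\sum_{j=1}^L2^{j-a}\eta_j\le\frac\kappa2\cdot\frac{T\varepsilon(T)}{2^a}\le\frac{u\,\varepsilon(T)}2=\frac\varphi2.$$

*Size of the table.* Let $e-a\le j\le e$, and suppose $g_j$ is accurate. Given its training epoch and coins, its number of errors in epoch $e$ is binomial or hypergeometric. The mean is at most
$$2^e\eta_j\le2^{13}q\,2^e\varepsilon(2^{e-a})\le2^{13}q\,T\varepsilon(T/2^a)\le2^{14}q\kappa W=:\mu.$$
The first two steps use the monotonicity of $\varepsilon(t)$ and of $t\varepsilon(t)$, and the last uses (2) and (3). The errors of $g_j$ at indices below $2^{j-a}$ have mean at most $2^j\eta_j\le\mu$ as well.

There are at most $(L+1)(a+2)$ such counts. Each reaches $6\mu$ with probability at most $2^{-6\mu}\le2^{-q}$. We therefore give the table a capacity of
$$W+6\mu(L+1)(a+2)=O(\ell^5W)$$
entries, and skip any insertion beyond that. In place of each instance we store its $q$-bit image under a pairwise independent hash function. This function takes $O(n+q)$ bits to describe.

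Say that the run *fails* if some $g_j$ is inaccurate, the table overflows, or two distinct instances of the stream have the same hash. For large $C$, the probability of failure is at most
$$\big(L+(L+1)(a+2)+T^2\big)\,2^{-q}\le\frac{\min\{\varphi,1\}}{2T}.$$
Without failure, the learner behaves on the stream exactly as it would with an unbounded table. So the expected number of forgotten examples is at most $\varphi/2+T\Pr[\text{failure}]\le\varphi$.

*Mistakes and state.* Without failure, a mistake on a new example triggers rule 2, so there are $O(\ell^5W)$ of these. A mistake in a review occurs only on a forgotten example, and each example is reviewed at most $L$ times. As $\varphi\le W$, the expected total is $O(\ell^5W)$.

The state consists of the table, the hash function, a few counters, and $Lq=O(\ell^2)$ states of the given algorithm. The bounds on state and time follow. □

## 4. THE PRICE IS OPTIMAL

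The hard instance puts the learner in a dilemma. It discovers a large block of mostly positive points. It cannot afford to list the positive points that it sees, so it must label most of the block positive. But an exception in the block may have gone by earlier, when it looked like any other negative example.

**Definition 4.1 (Blocks with exceptions).** The domain $X$ consists of $d$ *groups*, each containing $K$ *blocks* of $B$ points. Put $N=dKB$. A concept $\theta$ selects one *special block* in each group, and $r$ *exceptions* in each special block. The other points of the special blocks are positive. All remaining points are negative.

Instances $X_1,\dots,X_T$ will be independent and uniform in $X$. The exceptions have total mass $\rho=r/(KB)$, and the positive points have total mass $\pi=(B-r)/(KB)$.

**Lemma 4.1.** *Let $X_1,\dots,X_k$ be independent and uniform in $X$, and independent of $V$. Let $Y$ take at most $2^s$ values. Let $S\subseteq X$ have density $p$, where $S$ may depend on $V$, and suppose $s\le pk/100$. Then the statistical distance between the law of $Y$ given $(V,X_\tau=x)$ and its law given $V$ is at most $1/10$, on average over $V$, uniform $\tau\in[k]$ and uniform $x\in S$.*

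*Proof.* By independence, $\sum_\tau I(Y;X_\tau\mid V)\le s\ln2$ in nats. So the relative entropy between the two laws averages at most $s/k$ over uniform $x\in X$. It is nonnegative, so it averages at most $s/(pk)\le1/100$ over $x\in S$. Now apply the inequalities of Pinsker and Jensen. □

**Lemma 4.2.** *Suppose that*
$$1\le r\le B/2,\qquad K\ge100,\qquad T\le N/100,\qquad T_1\le\min\{T,\,dK/100\}.$$
*Fix a schedule, a nonempty set $P\subseteq[T_1]$ of indices that are never reviewed, and a deterministic $s$-bit learner with final hypothesis $G$. Choose $\theta$ uniformly. Let $\nu$ be the probability that $G$ mislabels an independent, uniformly chosen positive point.*

*(i) If $\nu\ge1/2$ and $s\le\pi T/100$, then the expected number of indices that hold a positive point mislabeled by $G$ is at least $\pi T/4$.*

*(ii) If $\nu<1/2$ and $s\le|P|/100$, then the expected number of indices in $P$ that hold an exception mislabeled by $G$ is at least $\rho|P|/4$.*

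*Proof.* For (i), apply Lemma 4.1 with $V=\theta$, with $Y$ the final state, and with $S$ the set of positive points. The expected number is at least $\pi T(\nu-1/10)\ge\pi T/4$.

For (ii), let $x$ be a uniform exception of $\theta$, and let $\tau$ be uniform in $P$. In the *plain* experiment, the instances are independent of $(\theta,x)$. In the *planted* experiment, we set $X_\tau=x$. The expectation in (ii) equals $\rho|P|\cdot\Pr_{\rm planted}[G(x)=1]$. So it suffices to show that $\Pr_{\rm planted}[G(x)=0]\le3/4$.

*Step 1: an unseen exception looks positive.* Choose a uniform positive point $y$ in the block of $x$. Obtain $\theta'$ from $\theta$ by exchanging the labels of $x$ and $y$. Then $\theta'$ is uniform, and $x$ is a uniform positive point of $\theta'$. In the plain experiment, the runs on $\theta$ and $\theta'$ coincide unless $x$ or $y$ appears. Hence
$$\Pr_{\rm plain}[G(x)=0]\le\nu+2T/N\le0.52.$$

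*Step 2: early on, the special block is invisible.* Let $\sigma$ be the state just after the first showing of index $T_1$. Let $V$ list the instances at indices outside $P$. No index of $P$ is shown again, so $G(x)$ is a function $\Gamma(\sigma,V,\theta,x)$.

Obtain $\theta^\circ$ from $\theta$ by independently redrawing the special block and exceptions in the group of $x$. Then $x$ is uniform in $X$ and independent of $\theta^\circ$. Let $\sigma^\circ$ be the state that replaces $\sigma$ when the same instances are labeled by $\theta^\circ$.

The concepts $\theta$ and $\theta^\circ$ differ on at most two blocks, of total mass at most $2/(dK)$. The point $x$ is negative under $\theta$. It is also negative under $\theta^\circ$, except with probability at most $1/K$. Therefore $\sigma\ne\sigma^\circ$ with probability at most $2T_1/(dK)\le0.02$ in the plain experiment, and at most $0.03$ in the planted one.

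*Step 3: a typical early example leaves no trace.* Apply Lemma 4.1 to the instances at indices in $P$, with side information $(V,\theta^\circ)$, with $Y=\sigma^\circ$, and with $S=X$. Planting changes the conditional law of $\sigma^\circ$ by at most $0.1$ on average. Given $(V,\theta^\circ,x,\tau)$, the concept $\theta$ is independent of $\sigma^\circ$ and has the same law in both experiments. So the probability that $\Gamma(\sigma^\circ,V,\theta,x)=0$ differs between the experiments by at most $0.1$.

Adding up, $\Pr_{\rm planted}[G(x)=0]\le0.52+0.02+0.1+0.03<3/4$. □

**Reminder of Theorem 1.2.** *If $u\le cT$, some class can be learned with curve $\varepsilon$ in $O(u\varepsilon(u)\log T)$ bits, but needs $cW$ bits if at most $\varphi$ examples may be forgotten. With at most $u$ bits, that allowance forces error $c\,\varepsilon(u)$.*

*Proof.* Put $v=10^5u$. We have $v\le T$ once $c\le10^{-5}$. Choose
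$$T_1=\lfloor v\rfloor,\quad d=\lceil v\varepsilon(v)\rceil,\quad K=\Big\lceil\frac{100}{\varepsilon(v)}\Big\rceil,\quad B=\Big\lceil\frac{2T}v\Big\rceil,\quad r=\Big\lfloor\frac{T\varepsilon(T)}{v\varepsilon(v)}\Big\rfloor.$$
The monotonicity conditions give $1\le r\le T/v\le B/2$. Also $dK\ge100v$ and $200T\le N=O(T)$. So the conditions of Lemma 4.2 hold. Accounting for the rounding,
$$\frac{\varepsilon(T)}{606}\le\rho\le\frac{\varepsilon(T)}{200},\qquad\frac{\varepsilon(v)}{202}\le\pi\le\frac{\varepsilon(v)}{100},\qquad\pi\ge\rho.$$

(a) The algorithm records each block in which it has seen a positive example, and predicts 1 exactly on those blocks. This takes $O(d\log K)=O(u\varepsilon(u)\log T)$ bits. Its expected error after $t\le T$ examples is at most
$$\pi\exp(-\pi t/d)+\rho.$$
The second term is at most $\varepsilon(t)/200$. For $t\le v$, the first is at most $\pi\le\varepsilon(t)/100$. For $t\ge v$, we use $z\exp(-z)\le0.37$ to bound it by
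$$0.37\,d/t\le0.74\,v\varepsilon(v)/t\le0.74\,\varepsilon(t).$$

(b) Let $P$ consist of the unreviewed indices in $[T_1]$. Since $R\le u$, we have $|P|\ge v/2$. Hence
$$\lambda:=\rho|P|\ge\frac{v\,\varepsilon(T)}{1212}\ge80\varphi.$$
Moreover $|P|\ge W$, and $\pi T\ge W/(202\cdot10^5)$ by (2). So for small $c$, a learner with fewer than $cW$ bits meets the bounds on $s$ in both parts of Lemma 4.2.

Fix the learner's coins. One of the two parts applies. It counts $F$ forgotten indices among $Y$ candidates, where $Y$ is binomial with some mean $\mu\ge\lambda$, and $\mathbb E F\ge\mu/4$. By the Cauchy–Schwarz inequality,
$$\Pr[F\ge1]\ge\frac{(\mathbb EF)^2}{\mathbb EY^2}\ge\frac{\mu}{16(\mu+1)}\ge\frac{\min\{\lambda,1\}}{32}.$$
Now average over the coins. On a random concept, the learner forgets at least $\lambda/4>\varphi$ examples in expectation. If $\varphi<1/32$, it also forgets something with probability greater than $\varphi$. Each statement therefore holds for some fixed concept.

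(c) Here $s\le u\le|P|/100$. By Lemma 4.2(ii), every setting of the coins with $\nu<1/2$ forgets at least $20\varphi$ examples in expectation. So $\nu\ge1/2$ with probability at least $1/2$ over the coins. The expected error is then at least $\pi/4=\Omega(\varepsilon(u))$. □

*Proof of Corollary 1.3.* For (a), we have $u^*=T^{1/(1+\alpha)}$ and $\varphi/\varepsilon(T)=\varphi T^\alpha$, and both are $o(T)$. Substituting into $W=Tu^{-\alpha}$ gives the two exponents. They agree when $\alpha(1+\alpha)=1$.

For (b), the curve $\min\{1,d/t\}$ gives $W=W_d$. A class of VC dimension $d$ is PAC-learned from $O(d)$ examples by any rule that returns a concept agreeing with them [2]. We can represent that concept by the examples themselves. Lemma A.1 then supplies an $O(dn\log T)$-bit algorithm with curve $\min\{1,O(d\log^2T)/t\}$, and Theorem 1.1 applies.

For the lower bound in (b), the condition $W_d\ge d/c$ is the same as $u\le cT$. The class above then has $d$ groups and $r=1$. No three points of a group are shattered: if they can all be positive they share a block, and then it is impossible for exactly one to be positive. So the VC dimension is at most $2d$.

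To realize the class by halfspaces, give each group five coordinates. Map point $z$ of block $i$ to $(1,i,i^2,z,z^2)$ in these coordinates and to zero elsewhere. If $i^*$ is the special block and $z^*$ is the exception, the point is positive exactly when
$$(z-z^*)^2-B^2(i-i^*)^2-\tfrac12>0.$$

For (c), apply Lemma A.1 and Theorem 1.1 with $T=2^n$, $R=\beta T$ and $\varphi=2^{-n}$. Then $W\le T\varepsilon(R)\le\mathrm{poly}(n)/\beta$. Every instance appears in the stream, so a learner that has forgotten nothing holds the target concept. □

## 5. LEARNERS THAT ARE NOT CONSISTENT

To bound the mistakes on a random sequence, we build a sequence that is at least as harmful but has few distinct instances. In each state, nearly every instance can be replaced by a worse one from a small fixed set.

**Reminder of Theorem 1.4.** *A deterministic $s$-bit learner makes at most $M(8\sqrt{ST})+1$ expected mistakes on $T$ i.i.d. examples, where $S=s+\lceil\log T\rceil$.*

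*Proof.* If $S>T$, the claim follows from the bound $M(T)$. Otherwise let $p=\sqrt{S/T}$, and let $D$ be the distribution of the instances.

Let $v_t(\sigma)$ be the expected number of mistakes in rounds $t,\dots,T$, starting from state $\sigma$. Let $Q_t(\sigma,x)$ be the same quantity when the instance in round $t$ is $x$. Thus $v_t(\sigma)=\mathbb E_{x\sim D}\,Q_t(\sigma,x)$.

For each pair $(t,\sigma)$, let $\xi$ be the largest number with $\Pr_{x\sim D}[Q_t(\sigma,x)\ge\xi]\ge p$. Define
$$H_{t,\sigma}=\{x:Q_t(\sigma,x)\ge\xi\},\qquad H^+_{t,\sigma}=\{x:Q_t(\sigma,x)>\xi\}.$$
The first set has mass at least $p$, and the second has mass less than $p$.

There are at most $2^S$ sets $H_{t,\sigma}$. A sample of $\lceil S/p\rceil$ points from $D$ misses any one of them with probability at most $\exp(-S)$. So some set $A$ of at most $2\sqrt{ST}$ instances meets them all.

Now consider the following teacher. In round $t$, with the learner in state $\sigma$, it draws $x\sim D$. If $x\in H^+_{t,\sigma}$, it presents $x$. Otherwise it presents an element of $A\cap H_{t,\sigma}$. In both cases the presented instance $x'$ satisfies $Q_t(\sigma,x')\ge Q_t(\sigma,x)$. By backward induction on $t$, this teacher causes at least $v_t(\sigma)$ expected mistakes from round $t$ and state $\sigma$.

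The number of rounds in which it goes outside $A$ is dominated by a binomial with mean $pT=\sqrt{ST}\ge S$. This number reaches $6\sqrt{ST}$ with probability at most $2^{-S}\le1/T$. Otherwise the sequence has at most $8\sqrt{ST}$ distinct instances. Hence the expected number of mistakes is at most $M(8\sqrt{ST})+1$. □

**Reminder of Theorem 1.5.** *Some learner with $s+O(\log T)$ bits and $M\le M_0$ makes at least $\frac12\min\{T/2,\,M_0(\sqrt{sT}/8)\}$ expected mistakes.*

*Proof.* Let $b=\lfloor\frac12\sqrt{T/s}\rfloor\ge1$. Take the uniform distribution on $b$ batches of $s$ instances each.

The learner works through the batches in order. It marks each instance of the current batch that it sees, and moves on once half of the batch is marked. It counts its marks, $k$, and its mistakes, $w$. It predicts 1 exactly when $w<\min\{T,M_0(k)\}$. This takes $s+O(\log T)$ bits. Since $k$ never exceeds the number of distinct instances seen, $M\le M_0$.

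Until all $bs/2$ marks have been made, each example produces a mark with probability at least $1/(2b)$. So the expected time to finish is at most $b^2s\le T/4$. With probability at least $1/2$, the learner finishes by round $T/2$. It then errs in every round until it has made $M_0(bs/2)$ mistakes or the stream ends. Finally, $bs/2\ge\sqrt{sT}/8$. □

## 6. CONCLUSION

Consistency on a random broadcast can be added to any learning algorithm. In the worst case over problems, and up to polylogarithmic factors, its price is set by the learning curve, and geometric review is the best fixed way for a teacher to share the cost. Without consistency, a deterministic learner of bounded state still generalizes, provided that its cost of fitting $m$ examples has exponent below two.

Several questions remain. We have not tried to minimize the logarithmic factors in Theorem 1.1, and we do not know whether any are needed. Our learner is improper; what is the price when every hypothesis must come from the concept class?

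Theorem 1.2 concerns schedules that ignore the data. A teacher who knows the hard class and the concept could simply review the exceptions. Is there one rule for choosing reviews from the data that beats the geometric schedule for all classes at once?

## APPENDIX

### A. FROM PAC LEARNERS TO CURVES

The algorithm below is Freund's boosting by majority [9]. We give an analysis that uses only exchangeability, so that it covers both kinds of random stream.

**Lemma A.1.** *Suppose a PAC learner has expected error at most $1/20$ after $m_0\ge1$ examples, for every distribution and every concept in a class. Then some algorithm has curve $\min\{1,O(m_0\log^2T)/t\}$ on every random stream for the class. It stores $O(m_0)$ examples, $O(\log T)$ hypotheses and $O(\log T)$ further bits, and it runs in polynomial time if the PAC learner does.*

*Proof.* After conditioning on some indices of a random stream, the remaining examples are exchangeable. So it suffices to treat exchangeable sequences.

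*A weak learner.* Let $m=20m_0$. Given $m$ examples, the weak learner draws $m_0$ of them with replacement and runs the PAC learner. Suppose these $m$ examples and a test example are exchangeable.

If the draws came from all $m+1$ examples, the error on the test example would be at most $1/20$. This follows from symmetry and the PAC guarantee for the uniform distribution on those examples. The two ways of drawing can be coupled to agree except with probability $m_0/(m+1)<1/20$. So the weak learner errs with probability at most $p=1/10$.

*Boosting.* Let $k=2\lceil\log T\rceil$ and $b=\lfloor t/k\rfloor$. Define
$$\Phi_i(w)=\Pr[w+\mathrm{Bin}(k-i,p)\ge k/2],\qquad\alpha_i(w)=\Phi_i(w+1)-\Phi_i(w)\in[0,1].$$
Round $i$ reads $b$ new examples. An example mislabeled by $w$ of the hypotheses $h_1,\dots,h_{i-1}$ is accepted with probability $\alpha_i(w)$. The weak learner turns the first $m$ accepted examples into $h_i$. If there are fewer than $m$, then $h_i$ is identically zero. The output is the majority of $h_1,\dots,h_k$.

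Let $w_i$ count the errors of $h_1,\dots,h_i$ on a test example. For the analysis, give the test example its own acceptance coin in each round. Since $\Phi_{i-1}(w)=\Phi_i(w)+p\,\alpha_i(w)$,
$$\mathbb E[\Phi_i(w_i)-\Phi_{i-1}(w_{i-1})]=\Pr[\text{test accepted and }h_i\text{ errs}]-p\Pr[\text{test accepted}].$$

Given the earlier rounds, the $b+1$ examples and their coins are exchangeable. So the probability that the test example is accepted along with fewer than $m$ others is at most $m/(b+1)$. Otherwise, condition on the set of accepted indices. The accepted examples are then exchangeable, so $h_i$ errs on the test example with probability at most $p$. The displayed difference is therefore at most $m/(b+1)\le mk/t$.

The majority errs only if $\Phi_k(w_k)=1$. Also $\Phi_0(0)\le2^kp^{k/2}\le1/T$. So the error is at most $1/T+mk^2/t$, as required. □
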